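# A Fourth-Root Law for Safe Interevent Times in Regular Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier condition that holds with a margin $d>0$ allows a controller to be updated intermittently without loss of safety. Taylor, Ong, Cortés and Ames guarantee a minimum interevent time of order $d$. We determine the best possible worst-case order when the model is known and the held input may differ slightly from the sampled feedback. We consider control-affine systems with any number of inputs, bounded Lipschitz vector fields, a Lipschitz feedback, and a barrier function $h$ with a linearly bounded decay rate such that $L_gh$ has a bounded Lipschitz derivative. We construct a self-triggered law that keeps the state safe at all times. From a safe initial state $x_0$, its interevent times are at least of order $\min\{d^{1/4},\,d^{1/2}+h(x_0)^{1/3}\}$, and at least of order $d^{1/4}$ after two units of time. Polynomial counterexamples show that none of these exponents can be improved, and that order $d$ is optimal if the sampled feedback is applied unchanged.

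## I. Introduction

A digital controller holds its input between updates, and each update consumes actuation or communication resources. Event-triggered and self-triggered control reduce this cost by letting the state determine the update times [2], [3]. When the objective is safety, a barrier function $h$ [4] and its input-to-state safe (ISSf) version [5] quantify how much error a hold may introduce. The basic question is how long the holds can be.

Taylor, Ong, Cortés and Ames [1] showed that a natural trigger for safety can fail to have a minimum interevent time (MIET). They then proved that a margin $d$ in the ISSf barrier condition yields a MIET proportional to $d$. The safety-related bound in [6] is also linear in its margin. For periodic sampling, Breeden, Garg and Panagou [7] reduce the unusable layer of the safe set to second order in the period, provided a tightened constraint is feasible, and they ask whether higher-order approximations can do better. Bahati, Ong and Ames [8] need no margin, but require $L_gh$ to be bounded away from zero on the boundary. Other designs certify practical safety at the sample times [9], or assume that their constraint is feasible at every event [10]. Self-triggering with barrier functions appears in [11].

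The difficulty lies where $L_gh$ is small or changes direction, since a held input then cannot simply push the state inward. We show that the resulting loss can be reduced to fourth order in the hold length. Our design accumulates slack before $L_gh$ crosses zero. When $L_gh$ stays near zero, it places the events according to the predicted oscillation of $L_gh$.

Our main result, Theorem 2, replaces the order $d$ of [1, Theorem 1] by $d^{1/2}$ from every safe state, and by $d^{1/4}$ after a bounded transient, for control-affine systems satisfying Assumption 1. It needs no lower bound on $L_gh$ and no further feasibility assumption. It also covers systems in which $\dot h$ is not affine in the input. If the non-affine part costs at most $\mu$ times the squared input error, Theorems 1 and 2 identify the optimal worst-case MIET, for small $d$ and $h(x_0)$, as

$$\tau^\star\asymp\min\big\{d^{1/4},\ (d/\mu)^{1/2},\ d^{1/2}+h(x_0)^{1/3}\big\}.$$

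Compared with [1], we assume more regularity, use the model for prediction, and correct the held input by an amount of the order of the sampling error. Theorem 1 shows that some correction is unavoidable.

Several ingredients have precedents. Corrections along $L_gh$ are used in [5], [8], and higher-order sampled-data redesign is developed in [12]. Approximation of reachable sets by piecewise constant inputs beyond first order is studied in [13]. Spending accumulated slack is the idea behind dynamic triggering [14]. The integrated input error and the area term below come from the theory of singular extremals [15].

## II. Event-Triggered Safety

This section fixes the setting and recalls the result to be improved. Consider

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with a feedback $k$, where $f$ and $k$ are locally Lipschitz. The safe set is $\mathcal C=\{h\ge0\}$, with $h$ continuously differentiable.

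A *held input* is constant on each interval $[t_i,t_{i+1})$, where the event times $0=t_0<t_1<\cdots$ have no finite accumulation point. If there is a last event, the last hold is infinite. The input is *safe from* $x_0$ if the solution exists and lies in $\mathcal C$ for all $t\ge0$. Its MIET is $\inf_i(t_{i+1}-t_i)$, and $N(t)$ is its number of events in $[0,t]$. We call it an *emulation* of $k$ if $u(t_i)=k(x(t_i))$ for all $i$.

The *strong ISSf barrier property* of [1] is

$$\frac{\partial h}{\partial x}(x)f(x,k(x+e))\ge-\alpha(h(x))+d-\iota(\|e\|). \tag{2}$$

Suppose it holds with $d>0$, the gain $\iota$ is $L_\iota$-Lipschitz, and the dynamics are bounded by $F$. Then [1, Theorem 1] gives an emulation that renders $\mathcal C$ safe and asymptotically stable, with

$$t_{i+1}-t_i\ge\frac{\sigma d}{L_\iota F},\qquad\sigma\in(0,1]. \tag{3}$$

*Notation:* Norms are Euclidean or induced. We put $\operatorname{dir}(a)=a/\|a\|$ and $\operatorname{dir}(0)=0$. The mean of a function $\varphi$ on an interval $E$ is $\langle\varphi\rangle_E$. The class $\mathcal K_{\infty,e}$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$.

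## III. Signed Input-to-State Safety

Condition (2) treats every error as harmful. We instead keep track of the direction of the input error $v=u-k(x)$. Fix $\eta\in(0,\infty]$, and let $\mathcal D=\{h>-\eta\}$ and $f_k(x)=f(x,k(x))$.

**Definition 1** (*Signed ISSf Barrier Property*). The function $h$ has the *signed ISSf barrier property* with margin $d\ge0$ if there are $\alpha\in\mathcal K_{\infty,e}$, a map $p:\mathbb R^n\to\mathbb R^m$, and a continuous nondecreasing $\gamma$ with $\gamma(0)=0$ such that

$$\frac{\partial h}{\partial x}(x)f(x,k(x)+v)\ge-\alpha(h(x))+d+p(x)^\top v-\gamma(\|v\|) \tag{4}$$

for all $x\in\mathcal D$ and $\|v\|\le1$.

For a control-affine system $f(x,u)=f_0(x)+g(x)u$, the case $e=0$ of (2) already gives (4), with the same $d$, with $p=(L_gh)^\top=(\frac{\partial h}{\partial x}g)^\top$, and with $\gamma=0$.

**Assumption 1** (*Regularity*). There are $L\ge1$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$ such that $\alpha(h)\le Lh$ on $\mathcal C$, and on every closed ball of radius $1/L$ centered in $\mathcal D$:

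1. $p$ is differentiable, and $f_k$, $g$ and $Dp$ are bounded by $L$;
2. $f_k$, $g$, $k$ and $Dp$ are $L$-Lipschitz;
3. $\|f(x,k(x)+v)-f_k(x)-g(x)v\|\le L\|v\|^2$ for $\|v\|\le1$.

For a control-affine system with $\mathcal D$ bounded, this holds whenever $f_0$, $g$, $k$, $\alpha$ and the derivative of $L_gh$ are locally Lipschitz. The feedback need not be differentiable.

## IV. Towards Longer Interevent Times: Four Obstructions

Before designing a trigger, we determine what no design can achieve.

### A. Counterexamples

Our examples are variations on the rotating system of [1]. For $\xi\in\mathbb R^2$ let $\xi^\perp=(\xi_2,-\xi_1)$, and consider

$$\dot\xi=\xi^\perp+\tfrac12\big(1-\|\xi\|^2-2d+\psi\big)\xi,\qquad h(x)=1-\|x\|^2, \tag{5}$$

with the following choices, where $d,\mu\in[0,1]$.

| System | State $x$ | $k(x)$ | $\psi$ |
|---|---|---|---|
| $\Sigma_1$ | $\xi$ | $\xi$ | $-u^\top\xi^\perp$ |
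| $\Sigma_2$ | $\xi$ | $\xi_1$ | $-\xi_1(u-\xi_1)$ |
| $\Sigma_3$ | $\xi$ | $\xi$ | $\frac\mu2\lVert u-\xi\rVert^2$ |
| $\Sigma_4$ | $(\xi,y)$, with $\dot y=-y+u-\xi_1$ | $\xi_1$ | $y^2$ |

All four are polynomial, and all but $\Sigma_3$ are control-affine. Put $s=\|\xi\|^2$, $\eta=1$ and $\alpha(r)=r+|r|/4$. At $v=0$, the planar systems satisfy

$$\dot h=(1-h)(2d-h)=2d-h+(h-d)^2-d^2\ge d-\alpha(h).$$

For $\Sigma_4$ at $v=0$, using $|h|\le1$ on $\mathcal D$,

$$\dot h=2d-h+2(1-s)^2-(1-s)(h+2d)\ge2d-h-\tfrac18(h+2d)^2\ge d-\alpha(h).$$

Hence (4) holds with $p=s\xi^\perp$, $s\xi_1$, $0$ and $-2y$, respectively. We have $\gamma(r)=\mu r^2$ for $\Sigma_3$, and $\gamma=0$ otherwise. Assumption 1 holds with an absolute constant $L_0$.

**Theorem 1** (*Limits on Interevent Times*). There are absolute constants $c_0,d_0>0$ such that the following hold for $0<d\le d_0$.

1. For $\Sigma_1$ and $0\le h(x_0)\le1/2$, every safe emulation has MIET at most $15d$.
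2. For $\Sigma_2$ and each $h_0\in[0,d_0]$, there is $x_0$ with $h(x_0)=h_0$ from which every safe held input has $t_1\le10(d^{1/2}+h_0^{1/3})$.
3. For $\Sigma_3$ with $\mu\ge d^{1/2}$ and $\xi(0)\ne0$, every safe held input has $\liminf_{t\to\infty}N(t)/t\ge c_0(\mu/d)^{1/2}$.
4. For $\Sigma_4$ with $\xi(0)\ne0$, every safe held input has $\liminf_{t\to\infty}N(t)/t\ge c_0d^{-1/4}$.

Parts 2–4 place no restriction on the held values or on how they are computed.

*Proof.* Write $\xi=\sqrt s(\sin\theta,\cos\theta)$, so that $\dot\theta=1$. The variable $z=1/\sqrt s$ satisfies

$$\dot z=-(\tfrac12-d)z+\frac1{2z}-\frac{z\psi}2, \tag{6}$$

and safety forces $z\ge1$. We take $d_0<1/20$.

*Part 1.* The sum of the first two terms in (6) is at most $d$ for $z\ge1$, and is negative at $z=3/2$. Under emulation the last term is $-\sin(t-t_i)/(2z(t_i))$. Suppose $z(t_i)\le3/2$, as is true for $i=0$. During the first $\pi$ time units of that hold,

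$$z\le\tfrac32,\qquad\dot z\le d-\tfrac13\sin(t-t_i).$$

A hold of length $\pi$ would give $z\le5/6+\pi d<1$. By induction, every hold has length $\ell<\pi$ and changes $z$ by at most

$$d\ell-\tfrac13(1-\cos\ell)\le\ell(d-\ell/15).$$

A MIET larger than $15d$ would therefore drive $z$ below $1$.

*Part 2.* For $z\ge1$, equation (6) gives

$$\dot z=-(\tfrac12-d)z+\frac{\cos^2\theta}{2z}+\frac u2\sin\theta\le d-\frac{\sin^2\theta}2+\frac u2\sin\theta.$$

Let $a=5(d^{1/2}+h_0^{1/3})$, which is at most $1$ for small $d_0$, and start at $\theta=-a$. If $u$ is constant on $[0,2a]$, its term integrates to zero. Since $z(0)\le1+h_0$ and $\sin^2\theta\ge\theta^2/2$,

$$z(2a)-1\le h_0+2ad-\frac{a^3}6\le\Big(\frac1{125}+\frac2{25}-\frac16\Big)a^3<0.$$

This contradicts safety.

*Parts 3 and 4.* Here $\psi\ge0$, $s\le1$, and $\frac{\mathrm d}{\mathrm dt}\ln s=1-s-2d+\psi$. Thus $s\ge1/2$ after a finite time, and

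$$\int_0^t\psi\le2dt-\ln s(0). \tag{7}$$

After that time, consider the unit time windows on which $|\theta|\le1/2$ modulo $2\pi$. For $\ell\le1$, select $\lfloor1/\ell\rfloor$ disjoint open intervals of length $\ell$ in each window. Up to a bounded error, $[0,t]$ contains at least $t/(4\pi\ell)$ of them.

Suppose each selected interval $E$ without an event satisfies

$$\int_E\psi\ge16\pi d\ell. \tag{8}$$

By (7), at most $t/(8\pi\ell)$ of the intervals are then free of events, again up to a bounded error. Hence $\liminf N(t)/t\ge1/(8\pi\ell)$. It remains to choose $\ell$.

For $\Sigma_3$, we have $\|\xi(t+\ell/2)-\xi(t)\|\ge\sin(\ell/2)/\sqrt2\ge\ell/4$. Pairing the two halves of $E$ gives $\int_E\psi\ge\mu\ell^3/128$ for every constant $u$. So (8) holds with $\ell$ an absolute multiple of $(d/\mu)^{1/2}$.

For $\Sigma_4$, the coefficient of $\xi$ in (5) has modulus at most $1$ on $\mathcal C$. Thus, on $E=(a,a+\ell)$,

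$$\ddot y+\dot y=-\dot\xi_1\le-\sqrt s\,(\cos\tfrac12-\sin\tfrac12)\le-\tfrac14.$$

Let $\varphi(t)=(t-a)^2(a+\ell-t)^2$, so that $\int_E\varphi=\ell^5/30$ and $|\ddot\varphi-\dot\varphi|\le3\ell^2$. Integration by parts yields

$$\frac{\ell^5}{120}\le\Big|\int_Ey(\ddot\varphi-\dot\varphi)\Big|\le3\ell^{5/2}\Big(\int_Ey^2\Big)^{1/2}.$$

Hence $\int_E\psi\ge\ell^5/360^2$, and (8) holds with $\ell$ an absolute multiple of $d^{1/4}$. In both cases $\ell\le1$ if $d_0$ is small. ∎

Part 1 shows that the order in (3) cannot be improved by changing only the trigger. We next show that, once the held value may be corrected, the other three limits are attained.

## V. Safety with Order-Optimal Interevent Times

### A. The Trigger Law

Set

$$\Lambda=3L^2,\qquad K=700\Lambda,\qquad q(x)=Dp(x)f_k(x),$$

and let $R\ge1$ be a threshold, chosen below in terms of $L$. For a scale $\tau>0$, define

$$\rho(x)=\|p(x)\|+\tau\|q(x)\|.$$

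We call $x$ *ready* at scale $\tau$ if $4\tau\|q(x)\|\le\|p(x)\|+R\tau^2$.

At each *decision time*, the controller reads the state and schedules one of three patterns. To describe them, shift that time to $0$, call the state $x_0$, and write $p_0=p(x_0)$ and $q_0=q(x_0)$. Let $\bar x$ solve $\dot{\bar x}=f_k(\bar x)$ from $x_0$, and put

$$\bar k=k(\bar x),\qquad\bar p=p(\bar x),\qquad M=Dp(x_0)g(x_0).$$

Ties are broken arbitrarily.

**Short hold.** Apply $u=k(x_0)+\Lambda\tau\operatorname{dir}(p_0)$ for time $\tau$.

**Active block.** This has length $T=3\tau$. For $j=0,1,2$, let $n_j$ be the point of least norm on the segment $\{p_0+tq_0: j\tau\le t\le(j+1)\tau\}$. Apply

$$u=k(x_0)+K\tau\operatorname{dir}(n_j)\quad\text{on }[j\tau,(j+1)\tau).$$

**Quiet block.** This is built in three steps.

*Step 1: the length.* On the cells $E_j=[(j-1)\tau,j\tau]$, $j=1,\dots,7$, compute

$$\omega_j=\max_{t\in E_j}\Big\|\int_{(j-1)\tau}^t\big(\bar p-\langle\bar p\rangle_{E_j}\big)\Big\|.$$

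Set $T=6\tau$ if $\max(\omega_6,\omega_7)\le\max(\omega_4,\omega_5)$, and $T=4\tau$ otherwise. The block thus ends at the candidate time around which $\bar p$ oscillates less.

*Step 2: the events.* Let

$$\Delta(t)=\int_0^t\big(\bar p-\langle\bar p\rangle_{[0,T]}\big),\qquad\Omega=\max_{\tau\le t\le T-\tau}\|\Delta(t)\|,$$

with the maximum attained at $s^*$. Place one event at $s^*$ and another at the midpoint of the longer of $[0,s^*]$ and $[s^*,T]$. Denote these two times by $s_1<s_2$.

*Step 3: the values.* Let $\phi=K\tau(T-s^*)/T$ on $[0,s^*)$ and $\phi=-K\tau s^*/T$ on $[s^*,T)$. Put

$$u^0=\langle\bar k\rangle_{[0,T]}+\phi\operatorname{dir}(\Delta(s^*)),\qquad w^0(t)=\int_0^t(u^0-\bar k).$$

Let $S=(M-M^\top)/2$, and choose unit vectors $e_1,e_2$ with $e_2^\top Se_1=\|S\|$. Let $\zeta$ be the piecewise linear function with values $0$, $9K\tau^2e_1$, $9K\tau^2e_2$, $0$ at times $0$, $s_1$, $s_2$, $T$. If $S=0$, as for a single input, take $\zeta=0$ instead. Apply $u=u^0\pm\dot\zeta$, with the sign that maximizes $\Phi(w^0\pm\zeta)$, where

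$$\Phi(w)=\int_0^T(\bar p+Mw)^\top\dot w.$$

A *block at scale $\tau$* means an active block if $\rho(x_0)\ge R\tau^2$, and a quiet block otherwise. Either kind consists of three holds, each of length at least $\tau$.

For an initial state in $\mathcal D$ with $h_0=h(x(0))$, and a constant $c>0$, define

$$\delta=\min\Big\{\tau,\ c\max\big\{d^{1/2},\max(h_0,0)^{1/3}\big\}\Big\},\qquad t_*=\frac{2\max(-h_0,0)}d. \tag{9}$$

The law has two phases.

- **Phase 1.** If $\delta\le cd^{1/2}$, repeat short holds at scale $\delta$. Otherwise, repeat blocks at scale $\delta$.
- **Phase 2.** From the first decision time $t\ge t_*+1$ at which the state is ready at scale $\tau$, repeat blocks at scale $\tau$.

### B. Main Result

**Theorem 2** (*Fourth-Root Trigger Law*). Let $h$ have the signed ISSf barrier property with margin $d\in(0,1]$, and let Assumption 1 hold. There are $c\in(0,1]$ and $R\ge1$, depending only on $L$, with the following property. If

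$$0<\tau\le c\,d^{1/4}\qquad\text{and}\qquad\gamma(21K\tau)\le d/4, \tag{10}$$

then from every initial state in $\mathcal D$ the law produces a solution on $[0,\infty)$, and:

1. A solution that starts in or enters $\mathcal C$ remains in $\mathcal C$.
2. Outside $\mathcal C$ we have $\dot h\ge d/2$, so $\mathcal C$ is reached by time $t_*$. If $\mathcal D$ is bounded, $\mathcal C$ is asymptotically stable.
3. All interevent times satisfy $t_{i+1}-t_i\ge\delta$. Those with $t_i\ge t_*+2$ satisfy $t_{i+1}-t_i\ge\tau$.
4. $\|u(t)-k(x(t))\|\le21K\tau$ for all $t\ge0$.

Some comments on the hypotheses are in order. For control-affine systems $\gamma=0$, so $\tau=cd^{1/4}$ is admissible. For $\gamma(r)=\mu r^2$, one may take $\tau=\min\{cd^{1/4},(d/\mu)^{1/2}/(42K)\}$. A margin larger than $1$ can be replaced by $1$. The constants do not depend on $n$ or $m$, but they are not optimized, so the gain over (3) concerns small margins. During blocks we enforce an integrated barrier inequality, whereas [1] enforces a pointwise one. Safety itself holds at every instant.

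The proof controls the signed term in (4) through

$$P(t)=p(x(t))^\top v(t),\qquad I(t)=\int_0^te^{Ls}P(s)\,\mathrm ds.$$

Constants in $O(\cdot)$ depend only on $L$, and those in $O_R(\cdot)$ may also depend on $R$. We first take $R$ large in terms of $L$, and then $\tau$ small in terms of $L$ and $R$. In particular, $e^{6L\tau}\le2$. In Lemmas 1–3, $x_0\in\mathcal D$.

**Lemma 1** (*Local Expansions*). Let $u$ be piecewise constant on $[0,T]$, where $T\le14\tau$, with $\|u-k(x_0)\|\le22K\tau$. Put $w(t)=\int_0^t(u-\bar k)$. Then the solution exists on $[0,T]$, the functions $k(x(\cdot))$, $p(x(\cdot))$ and $\bar k$ are $\Lambda$-Lipschitz, and

$$p(x(t))=p_0+tq_0+O(\tau^2),\qquad q(x(t))=q_0+O(\tau),\qquad\dot{\bar p}=q_0+O(\tau), \tag{11}$$

$$x=\bar x+g(x_0)w+O(\tau^3), \tag{12}$$

$$v=\dot w+O(\tau^2),\qquad p(x)=\bar p+Mw+O(\tau^3). \tag{13}$$

*Proof.* While $\|x-x_0\|\le1/L$ and $\|v\|\le1$, the speed is at most $3L$. Consequently $\|x-x_0\|\le42L\tau$ and $\|v\|\le(22K+14\Lambda)\tau$. For small $\tau$, neither restriction becomes active. The same argument applies to $\bar x$. This gives existence and the Lipschitz bounds.

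The map $q$ is $2L^2$-Lipschitz on the ball, $\frac{\mathrm d}{\mathrm dt}p(x)=q(x)+O(\tau)$, and $\dot{\bar p}=q(\bar x)$. This gives (11). Next,

$$\dot x-\dot{\bar x}=f_k(x)-f_k(\bar x)+g(x)v+O(\tau^2).$$

The right side is $O(\tau)$, so $x-\bar x=O(\tau^2)$, and hence $v=\dot w+O(\tau^2)$. Substituting back shows that the right side is $g(x_0)\dot w+O(\tau^2)$, which proves (12). Finally, $p(x)-\bar p=Dp(x_0)(x-\bar x)+O(\tau\|x-\bar x\|)$ completes (13). ∎

For a short hold, $\|k(x)-k(x_0)\|\le\Lambda\tau$ gives $p_0^\top v\ge0$. Since $\|p(x)-p_0\|\le\Lambda\tau$, we obtain

$$\|v\|\le2\Lambda\tau,\qquad P\ge-2\Lambda^2\tau^2. \tag{14}$$

In a quiet block, $|\phi|\le K\tau$ and $\|\dot\zeta\|\le18K\tau$. Thus both kinds of block have $\|u-k(x_0)\|\le20K\tau$. Lemma 1 applies to them and gives $\|v\|\le21K\tau$.

**Lemma 2** (*Active Blocks*). In an active block,

$$I(t)\ge-18\Lambda\tau^3\|q_0\|-O(\tau^4)\qquad(0\le t\le T), \tag{15}$$

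$$I(T)\ge210\Lambda\tau^2\rho(x_0),\qquad\rho(x(T))\le5\rho(x_0). \tag{16}$$

If $x_0$ is ready, then also $I(t)\ge-O_R(\tau^4)$ throughout the block.

*Proof.* On hold $j$, the minimality of $n_j$ gives $\operatorname{dir}(n_j)^\top(p_0+tq_0)\ge\|n_j\|$. We also have $\|p_0+tq_0\|\le\|n_j\|+\tau\|q_0\|$ and $\|k(x)-k(x_0)\|\le3\Lambda\tau$. By (11),

$$P\ge(K-3\Lambda)\tau\|n_j\|-3\Lambda\tau^2\|q_0\|-O(\tau^3). \tag{17}$$

Integrating with a weight in $[1,2]$ proves (15).

The first and third segments are at distance $\tau\|q_0\|$, so $\|n_0\|+\|n_2\|\ge\tau\|q_0\|$. Therefore

$$\rho(x_0)\le\|n_0\|+2\tau\|q_0\|\le3(\|n_0\|+\|n_2\|).$$

It follows from (17) that $I(T)\ge(697/3-18)\Lambda\tau^2\rho(x_0)-O(\tau^4)$. By (11), $\rho(x(T))\le4\rho(x_0)+O(\tau^2)$. Since $\tau^2\le\rho(x_0)/R$, a large $R$ absorbs both errors and gives (16).

If $x_0$ is ready, then $\|n_j\|\ge\|p_0\|-3\tau\|q_0\|\ge\tau\|q_0\|-R\tau^2$. So (17) gives $P\ge-O_R(\tau^3)$. ∎

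**Lemma 3** (*Quiet Blocks*). In a quiet block, let $\omega^-=\omega_1$ and $\omega^+=\omega_{T/\tau}$. Then $p(x)=O_R(\tau^2)$, $P=O_R(\tau^3)$, $\omega^\pm\le2R\tau^3$, and

$$I(T)\ge(K-6\Lambda)\tau\Omega-6\Lambda\tau(\omega^-+\omega^+)-O_R(\tau^5). \tag{18}$$

If $x(T)\in\mathcal D$ and the next block, marked by primes, is also quiet, then

$$\omega^++(\omega^-)'\le4(\Omega+\Omega')+O(\tau^4). \tag{19}$$

*Proof.* The bounds on $p(x)$ and $P$ follow from $\rho(x_0)<R\tau^2$ and (11). For large $R$, we also have

$$\omega^\pm\le\tau^2\max\|\dot{\bar p}\|\le R\tau^3+O(\tau^3)\le2R\tau^3.$$

Let $w=w^0\pm\zeta$, with the chosen sign. By (13), $P=(\bar p+Mw)^\top\dot w+O_R(\tau^4)$. Since $e^{Lt}=1+O(\tau)$,

$$I(T)=\Phi(w)+O_R(\tau^5). \tag{20}$$

We first treat the quadratic part $Q(w)=\int_0^T\dot w^\top Mw$. The function $\phi$ has mean zero, so $w^0$ and $\zeta$ both vanish at $0$ and $T$. For such functions the symmetric part of $M$ integrates to zero, and $M$ may be replaced by $S$. From $\|\dot w^0\|\le2K\tau$ and $\|w^0\|\le6K\tau^2$, we get

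$$|Q(w^0)|\le72K^2\|S\|\tau^4.$$

A straight segment from $a$ to $a'$ contributes $(a')^\top Sa$, so $Q(\zeta)=81K^2\|S\|\tau^4$. The better sign is at least as good as the average of the two signs. Hence

$$\Phi(w)\ge\int_0^T\bar p^\top\dot w^0+Q(w^0)+Q(\zeta)\ge\int_0^T\bar p^\top\dot w^0. \tag{21}$$

For the linear part, direct calculation gives $\int_0^T\phi\,\bar p=K\tau\Delta(s^*)$. The function $\bar k$ is absolutely continuous and $\Delta(0)=\Delta(T)=0$, so integration by parts gives

$$\int_0^T\bar p^\top\dot w^0=K\tau\Omega+\int_0^T\Delta^\top\dot{\bar k}\ge K\tau\Omega-6\Lambda\tau\max_{[0,T]}\|\Delta\|. \tag{22}$$

On a cell $E_j\subset[0,T]$, the number $\omega_j$ is the largest distance between $\Delta$ and its affine interpolant at the ends of that cell. This has two consequences:

$$\max_{[0,T]}\|\Delta\|\le\Omega+\omega^-+\omega^+,\qquad\omega_j\le2\Omega\ \text{ if }E_j\subset[\tau,T-\tau]. \tag{23}$$

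Combining (20)–(23) proves (18).

For (19), note that $w(T)=0$, so $x(T)-\bar x(T)=O(\tau^3)$ by (12). By Grönwall's inequality, the old and new predictions differ by $O(\tau^3)$ on $[T,7\tau]$. Thus

$$\omega'_j=\omega_{j+T/\tau}+O(\tau^4)\qquad\text{for }1\le j\le7-T/\tau.$$

If $T=6\tau$, Step 1 and (23) give $\max(\omega_6,\omega_7)\le\max(\omega_4,\omega_5)\le2\Omega$. If $T=4\tau$, they give

$$\max(\omega_4,\omega_5)\le\max(\omega_6,\omega_7)\le\max(\omega_2',\omega_3')+O(\tau^4)\le2\Omega'+O(\tau^4),$$

where we used $T'\ge4\tau$. In either case (19) follows. ∎

A single block may lose more than we can afford. The next lemma shows that neighboring blocks cover the loss.

**Lemma 4** (*Balance over Consecutive Blocks*). There is $C\ge1$, depending only on $L$, with the following property. Run blocks at scale $\tau$ from time $0$, and suppose that all blocks begun by time $t$ start in $\mathcal D$. Then

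$$\int_0^te^{-L(t-s)}P(s)\,\mathrm ds\ge-C\tau^3.$$

The right side improves to $-C\tau^4$ if the first block has ended by time $t$, or if $x(0)$ is ready.

*Proof.* Let block $j$ start at time $a_j$. Put $W_j=e^{La_j}$ and $\rho_j=\rho(x(a_j))$, and let $I_j$ be the value of $I(T)$ for that block. Subscripts on $\Omega$ and $\omega^\pm$ now also refer to blocks. Note that $W_j\le W_{j+1}\le2W_j$.

Let $t$ lie in block $J$. If $J=0$, the claims follow from Lemmas 2 and 3 and $\|q\|\le L^2$. For $J\ge1$, those lemmas give

$$\int_{a_J}^te^{Ls}P\,\mathrm ds\ge-W_J\big(18\Lambda\tau^2\rho_J+O_R(\tau^4)\big).$$

It therefore suffices to prove

$$\sum_{j<J}W_jI_j\ge W_J\big(18\Lambda\tau^2\rho_J-O_R(\tau^4)\big). \tag{24}$$

By (16), an active block supplies a credit $210\Lambda\tau^2W_j\rho_j$. By (18), a quiet block supplies a credit $694\Lambda\tau W_j\Omega_j$. It also incurs a debt $6\Lambda\tau W_j\omega_j^\pm$ at each end, and an error $O_R(\tau^5)W_j$. We account for the debts as follows.

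- Where quiet blocks $j$ and $j+1$ meet, (19) bounds their two debts together by $48\Lambda\tau(W_j\Omega_j+W_{j+1}\Omega_{j+1})+O(\tau^5)W_j$. Each quiet block is charged in this way at most twice, which its credit covers.
- Where a quiet block meets an active block $j$, the debt is at most $24\Lambda R\tau^4W_j\le24\Lambda\tau^2W_j\rho_j$. We charge it to the active block, whose credit covers two such charges.
- Any debts at the outer times $0$ and $a_J$ total $O_R(\tau^4)W_J$.

The remaining errors also total $O_R(\tau^4)W_J$, because $\tau\sum_{j<J}W_j\le\int_0^{a_J}e^{Ls}\mathrm ds\le W_J$.

If block $J-1$ is quiet, then $\rho_J=O_R(\tau^2)$ by (11), and (24) follows. If it is active, it has been charged at most once. By (16), its remaining credit is at least

$$186\Lambda\tau^2W_{J-1}\rho_{J-1}\ge18\Lambda\tau^2W_J\rho_J,$$

which again gives (24). As $R$ depends only on $L$, so does $C$. ∎

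*Proof of Theorem 2.* Choose $c\le1/20$ so that the lemmas hold at every scale up to $c$, and so that

$$21Kc\le1,\qquad2\Lambda^2c^2\le\tfrac14,\qquad Cc^3\le\tfrac14,\qquad Cc^4\le\tfrac1{16L}.$$

Every pattern that starts in $\mathcal D$ has $\|v\|\le21K\tau\le1$. So (4) applies while $x\in\mathcal D$, with $\gamma(\|v\|)\le d/4$.

*Safety of a run of blocks.* Start blocks at a scale $\varepsilon\le\tau$ at time $a$, from a state with barrier value $h_a>0$. Up to the first zero of $h$, we have $\dot h\ge-Lh+d/2+P$. Hence

$$h(x(t))\ge e^{-L(t-a)}h_a+\frac d{2L}\big(1-e^{-L(t-a)}\big)+\int_a^te^{-L(t-s)}P\,\mathrm ds. \tag{25}$$

The first two terms sum to at least $\min\{h_a,d/(2L)\}$, and to at least $h_a/2$ during the first block. Moreover, $C\varepsilon^4\le d/(16L)$. By Lemma 4, $h$ cannot reach zero in either of the following cases:

- (i) $h_a\ge4C\varepsilon^3$;
- (ii) the starting state is ready at scale $\varepsilon$, and $h_a\ge d/(8L)$.

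*Phase 1.* Suppose $\delta\le cd^{1/2}$, which is always the case when $h_0\le0$. Then (14) gives $\dot h\ge-\alpha(h)+d/2$. The solution stays in $\mathcal D$, reaches $\mathcal C$ by time $t_*$, and remains there. Inside $\mathcal C$ we have $\dot h\ge-Lh+d/2$, so $h\ge d/(4L)$ for $t\ge t_*+1$.

Otherwise $t_*=0$ and $h_0\ge\delta^3/c^3\ge4C\delta^3$, so case (i) gives safety. The first block ends before time $1$. By (25) and Lemma 4, $h\ge d/(4L)-d/(16L)$ for $t\ge1$.

In both situations, $h\ge d/(8L)$ at all times $t\ge t_*+1$ of Phase 1.

*The switch occurs by time $t_*+2$.* Decision times are at most $6\tau$ apart. Let $a$ be the first one with $a\ge t_*+1$, and write $p_a,q_a$ for the values of $p,q$ there. If $x(a)$ is not ready, then

$$\|p_a\|<4\tau\|q_a\|-R\tau^2.$$

Unless the switch happens earlier, there is a decision time $a+t$ with $8\tau\le t\le14\tau$. On $[a,a+t]$ we have $\|u-k(x(a))\|\le(21K+14\Lambda)\tau\le22K\tau$, so (11) gives

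$$\|p(x(a+t))\|\ge8\tau\|q_a\|-\|p_a\|-O(\tau^2)\ge4\tau\|q(x(a+t))\|+R\tau^2-O(\tau^2).$$

The error constant does not depend on $R$, so this state is ready when $R$ is large in terms of $L$. The switch therefore occurs by time $t_*+1+20\tau\le t_*+2$.

*Phase 2.* Case (ii) applies at the switch and gives safety from then on.

Holds last at least $\delta$ in Phase 1 and at least $\tau$ in Phase 2, so the solution is defined for all time. Finally, if $\mathcal D$ is bounded, the sets $\{h>-\epsilon\}$ with $0<\epsilon<\eta$ form a neighborhood basis of $\mathcal C$. Solutions do not leave these sets and reach $\mathcal C$ in finite time, which gives asymptotic stability. ∎

**Remark 1** (*Prolonging Holds by Monitoring*). Phase 2 needs blocks only in a thin boundary layer. At a decision time with $h\ge(4\Lambda^2+10C)\tau^3$, one may instead apply the short-hold value at scale $\tau$ until the event

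$$t_{i+1}=\inf\big\{t\ge t_i:\ h(x(t))=4C\tau^3\ \text{ or }\ \|v(t)\|=21K\tau\big\}.$$

By (14), $h\ge5C\tau^3$ and $\|v\|\le2\Lambda\tau$ during the first $\tau$ time units, so the hold lasts at least $\tau$. Any following run of blocks starts in case (i). All conclusions of Theorem 2 are preserved.

### C. Consequences

Fix $L\ge L_0$. Let $\tau^\star(d,\mu,h_0)$ be the supremum of the MIETs that safe held inputs can guarantee for every system and initial state satisfying Assumption 1, condition (4) with $\gamma(r)=\mu r^2$, and $h(x_0)=h_0$.

**Corollary 1** (*Optimal Worst-Case MIET*). For $0<d\le d_0$, $0\le h_0\le d_0$ and $0\le\mu\le1$,

$$\tau^\star(d,\mu,h_0)\asymp\min\big\{d^{1/4},\ (d/\mu)^{1/2},\ d^{1/2}+h_0^{1/3}\big\},$$

where the constants depend only on $L$, and $d/0=\infty$.

*Proof.* Theorem 2 gives the lower bound. A MIET of $\tau$ implies $N(t)\le1+t/\tau$, so parts 2–4 of Theorem 1 give the upper bound. When $\mu<d^{1/2}$, the middle term exceeds the first and part 3 is not needed. ∎

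If the barrier condition has no margin, we can create one by the enlargement of [1, Theorem 2].

**Corollary 2** (*Safety of a Superset*). Suppose that (4) holds with $d=0$ and $\gamma=0$, that Assumption 1 holds, and that $\alpha$ is $L$-Lipschitz. Let $0<b<\eta$ and $d_b=\min\{1,-\alpha(-b)\}$. Apply the law to $h+b$, with margin $d_b$ and $\tau=cd_b^{1/4}$. Then every solution starting in $\mathcal C$ remains in $\{h\ge-b\}$. Its MIET is at least $c\min\{d_b^{1/4},b^{1/3}\}$, and its interevent times after time $2$ are at least $cd_b^{1/4}$.

*Proof.* Put $\alpha_b(r)=\alpha(r-b)-\alpha(-b)$. Then $h+b$ satisfies (4) on $\mathcal D$ with $\alpha_b$ and margin $d_b$, and $\alpha_b(r)\le Lr$ for $r\ge0$. Its initial value is at least $b$. Apply Theorem 2. ∎

For linear $\alpha$ and small $b$, the enlargement thus yields interevent times of order $b^{1/3}$ from the start and $b^{1/4}$ after time $2$. The corresponding guarantee in [1] is of order $b$.

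## VI. Conclusions

Under Assumption 1, we have determined, up to constants, the longest interevent times that a small barrier margin can guarantee. The worst-case order is $d$ for emulation. With small model-based corrections, control-affine systems admit order $d^{1/2}$ from the boundary of the safe set and order $d^{1/4}$ after a bounded transient, and both orders are optimal. The design assumes an exact model and exact state samples. Robustness to errors in either, constants suitable for hardware, and the optimal order when $L_gh$ is only Lipschitz remain to be studied.
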